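\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\At}{\mathit{At}}
\newcommand{\Lb}{\mathit{Lb}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Atoms}{\mathit{Atoms}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\Not}{\mathrm{not}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alarm}{\mathit{alarm}}
\newcommand{\sprinkler}{\mathit{sprinkler}}

\title{A Short Proof of the Correspondence between\\
Causal and Standard Stable Models of Disjunctive Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cabalar and Fandinno (2016) defined causal stable models for disjunctive logic
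programs and showed that, once justifications are forgotten, they yield exactly
the standard stable models. We give a short proof of this theorem directly from
the axioms of the causal algebra. It rests on two facts: non-zero causal values
cannot be multiplied to give zero, and the meet of a non-empty chain of models is
a model. One argument serves for both the causal and the two-valued semantics.
Each rule is finite, but programs may be infinite, repeat labels, and contain
negation in heads and bodies. Constraints are read as requiring a false body. The
only external result used is Hausdorff's maximal principle. We also show that the
theorem would fail if infinite heads were allowed.
\end{abstract}

\section{Introduction}

A stable model of a logic program~\cite{GL91} says which atoms are true, but keeps
no record of the rules that made them so. The causal semantics of Cabalar,
Fandinno and Fink~\cite{CFF14} adds this record by replacing the value ``true''
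with algebraic expressions over rule labels. Cabalar and Fandinno~\cite{CF16}
carried it over to disjunctive programs. Their main result, Theorem~4
of~\cite{CF16}, guarantees that no solution is gained or lost: a set of atoms is a
stable model iff it is the set of true atoms of some \emph{causal stable model}.

For programs whose heads are single atoms, the justifications for a stable model
are found by computing a least fixpoint. With disjunction, there may be no least
way of justifying it. Take the following program~$P_1$, where a smoke detector
starts the alarm or the sprinkler while a routine test starts both:
\[
r_1:\ \alarm\vee\sprinkler\leftarrow \qquad\quad
r_2:\ \alarm\leftarrow \qquad\quad
r_3:\ \sprinkler\leftarrow
\]
Its only stable model is $\{\alarm,\sprinkler\}$, but it has two incomparable
causal stable models, depending on which atom counts $r_1$ among its causes. In
general, one must show that all such decisions, possibly infinitely many and
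interdependent, can be taken so that the resulting justifications are minimal.

The proof given here never builds a justification. It gives the top value to every
atom of the stable model and then descends along a maximal chain of models. The
paper contributes the following.
\begin{itemize}
\item We prove the correspondence for all programs made of finite rules, with
constraints read as requiring a false body. In~\cite{CF16} it is reached in stages:
two-valued stable models of positive programs are related to the traditional ones
(Theorem~2 there), causal ones are related to two-valued ones (Theorem~3), and
negation is then added (Theorem~4). We obtain all three from a single argument,
which uses no causal graphs, normal forms, fixpoint operators or splitting of
disjunctive rules (Section~\ref{sec:main}).
\item We show that the descent addresses a real difficulty. With infinite heads
the theorem is false, and already with heads of two atoms a causal stable model
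can encode a choice function for an arbitrary family of disjoint non-empty sets
(Section~\ref{sec:infinite}).
\end{itemize}
Section~\ref{sec:prelim} fixes the definitions, and Sections~\ref{sec:main}
and~\ref{sec:infinite} state and illustrate the results.
Section~\ref{sec:related} traces the origin of the ideas and delimits the
comparison with~\cite{CF16}, and Section~\ref{sec:conc} closes the paper. Complete
proofs are in the appendix. We work in set theory with the axiom of choice.

\section{Preliminaries}\label{sec:prelim}

The notions in this section come from~\cite{CF16}. Fix a set $\At$ of \emph{atoms}
and a set $\Lb\supseteq\At$ of \emph{labels}, of any cardinality. The symbol
$\subset$ denotes strict inclusion.

\begin{definition}[Program]
A \emph{program} is a set of \emph{rules}
\begin{equation}\label{eq:rule}
\ell:\ A_1\vee\dots\vee A_j\vee\Not A_{j+1}\vee\dots\vee\Not A_k
\ \leftarrow\ B_1,\dots,B_m,\Not B_{m+1},\dots,\Not B_n
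\end{equation}
with $\ell\in\Lb$, atoms $A_i,B_i$, and integers $0\le j\le k$ and $0\le m\le n$.
A rule with $k=0$ is a \emph{constraint}. Rules and programs without negation are
\emph{positive}.
\end{definition}

For a positive rule $r$, put $\head(r)=\{A_1,\dots,A_j\}$ and
$\body(r)=\{B_1,\dots,B_m\}$. A set $S\subseteq\At$ is \emph{closed} under a
positive program if it meets $\head(r)$ for each of its rules $r$ with
$\body(r)\subseteq S$. The \emph{reduct} $P^S$ keeps the rules~\eqref{eq:rule}
of~$P$ with $A_{j+1},\dots,A_k\in S$ and $B_{m+1},\dots,B_n\notin S$, and deletes
their negated atoms. We call $S$ a \emph{GL-stable model} of $P$ if $S$ is closed
under $P^S$ and no $T\subset S$ is.

\begin{definition}[Value]
\emph{Terms} are generated from labels by sums $\sum X$ and products $\prod X$ of
arbitrary sets $X$ of terms, and by \emph{application} $t\cdot u$. Finite sums and
products are written with $+$ and $*$, and we put $0=\sum\emptyset$ and
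$1=\prod\emptyset$. \emph{Causal values} are terms modulo the laws of completely
distributive complete lattices, with sum as join and product as meet, and the laws
in Figure~\ref{fig:axioms}. We write $\V$ for the resulting complete lattice and
$\le$ for its order.
\end{definition}

\begin{figure}[ht]
\[
\begin{array}{c@{\qquad}c}
t\cdot(u\cdot w)=(t\cdot u)\cdot w & \ell\cdot\ell=\ell\\[2pt]
t=t+(u\cdot t\cdot w) & u\cdot t\cdot w=t*(u\cdot t\cdot w)\\[2pt]
1\cdot t=t=t\cdot 1 & 0\cdot t=0=t\cdot 0\\[2pt]
t\cdot(u+w)=(t\cdot u)+(t\cdot w) & (t+u)\cdot w=(t\cdot w)+(u\cdot w)\\[2pt]
c\cdot(d*e)=(c\cdot d)*(c\cdot e) & (c*d)\cdot e=(c\cdot e)*(d\cdot e)\\[2pt]
\multicolumn{2}{c}{c\cdot d\cdot e=(c\cdot d)*(d\cdot e)\quad\text{for }d\ne1}
\end{array}
\]
\caption{Laws of application, for terms $t,u,w$, sum-free terms $c,d,e$ and labels
$\ell$. The fourth and fifth rows extend to infinite sums and products.}
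\label{fig:axioms}
\end{figure}

The bottom and top of $\V$ are $0$ and $1$. Distributivity over $+$ shows that
$t\le u$ implies $t\cdot w\le u\cdot w$.

An \emph{interpretation} is a map $I:\At\to\V$, and interpretations are ordered
pointwise by~$\le$. The true atoms of $I$ form the set
$\Atoms(I)=\{A\mid I(A)\neq0\}$. For $S\subseteq\At$, let $\one_S$ take the value
$1$ on $S$ and $0$ elsewhere. Interpretations of this form are \emph{standard},
and $I^{st}$ stands for $\one_{\Atoms(I)}$. For a positive rule $r$, we write
$I(\body(r))=\prod_{B\in\body(r)}I(B)$.

\begin{definition}[Model]\label{def:model}
An interpretation $I$ \emph{satisfies} a positive rule $r$ with label $\ell$ if
\[
I(\body(r))=0\qquad\text{or}\qquad
I(\body(r))\cdot\ell\cdot A\le I(A)\ \text{ for some }A\in\head(r).
\]
It is a \emph{model} of a positive program if it satisfies each of its rules.
\end{definition}

Only the second alternative is written in~\cite[Definition~5]{CF16}. For a
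non-empty head this makes no difference, since the first implies the second. For
constraints, the first alternative spells out the usual reading, which is already
needed for Proposition~1 of~\cite{CF16}: without it, no constraint could ever be
satisfied.

\section{Causal and standard stable models}\label{sec:main}

The two semantics of~\cite{CF16} differ only in the values that interpretations
may take, so we define them together. Let $W$ be either $\V$ or $\{0,1\}$, and call
a model with all its values in $W$ a \emph{$W$-model}. All we use about $W$ is that
it contains $0$ and $1$ and is closed under arbitrary products.

\begin{definition}[Stable model]\label{def:stable}
An interpretation $I$ with $\Atoms(I)=S$ is a \emph{$W$-stable model} of a
program~$P$ if it is a $W$-model of $P^S$ and
\begin{itemize}
\item[(M1)] no $W$-model $K$ of $P^S$ has $K<I$, and
\item[(M2)] no $W$-model $K$ of $P^S$ has $\Atoms(K)\subset S$.
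\end{itemize}
We speak of \emph{causal stable models} when $W=\V$ and of \emph{standard stable
models} when $W=\{0,1\}$.
\end{definition}

This is Definitions~6--8 of~\cite{CF16} unfolded. There, $K\sqsubseteq I$ means that
$K\le I$ or $\Atoms(K)\subset\Atoms(I)$, so (M1) and (M2) together express
$\sqsubseteq$-minimality. The reduct written $P^I$ there is $P^{\Atoms(I)}$.

Our first step is to notice that whether a value is zero can be decided by a
Boolean evaluation.

\begin{lemma}\label{lem:zero}
Each map $v:\Lb\to\{0,1\}$ extends to a map $v:\V\to\{0,1\}$ that turns sums into
disjunctions, and products and applications into conjunctions. If $v$ sends every
label to $1$, then $v(t)=0$ iff $t=0$. In particular, $1$ and all labels are
non-zero, and so are $t*u$ and $t\cdot u$ whenever $t$ and $u$ are non-zero.
\end{lemma}

As a consequence, we can pass from models to closed sets and back.

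\begin{lemma}\label{lem:closed}
Let $Q$ be a positive program.
\begin{itemize}
\item[(i)] If $I$ is a model of $Q$, then $\Atoms(I)$ is closed under $Q$.
\item[(ii)] If $S$ is closed under $Q$, then $\one_S$ is a model of $Q$ with
$\Atoms(\one_S)=S$.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:closed} says that (M2) is just the minimality condition of GL-stable
models, whichever $W$ we use. What remains is to achieve (M1), and the meet of any
maximal chain of $W$-models through $\one_S$ does so.

\begin{theorem}\label{thm:main}
Let $P$ be a program, $S\subseteq\At$, and let $W$ be $\V$ or $\{0,1\}$. Then $S$ is
a GL-stable model of $P$ iff $S=\Atoms(I)$ for some $W$-stable model $I$ of $P$.
\end{theorem}

Reading this statement once for each $W$ gives the theorem of Cabalar and Fandinno.

\begin{corollary}[Theorem~4 of \cite{CF16}]\label{cor:main}
For a program $P$ and a standard interpretation $J$, the following are equivalent:
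\begin{itemize}
\item[(a)] $\Atoms(J)$ is a GL-stable model of $P$;
\item[(b)] $J$ is a standard stable model of $P$;
\item[(c)] $J=I^{st}$ for some causal stable model $I$ of $P$.
\end{itemize}
\end{corollary}

For positive $P$, the equivalences (a)$\Leftrightarrow$(b) and
(b)$\Leftrightarrow$(c) are Theorems~2 and~3 of~\cite{CF16}.

To see the descent at work, return to $P_1$ with $S=\At=\{\alarm,\sprinkler\}$. Its
models are the interpretations above at least one of
\[
\begin{aligned}
I_1(\alarm)&=(r_1+r_2)\cdot\alarm &\qquad
I_1'(\alarm)&=r_2\cdot\alarm\\
I_1(\sprinkler)&=r_3\cdot\sprinkler &
I_1'(\sprinkler)&=(r_1+r_3)\cdot\sprinkler.
\end{aligned}
\]
These two are incomparable, as the evaluations sending only $r_2$, or only $r_3$, to
$0$ show. For $W=\V$, every maximal chain of models runs from $\one_S$ down to $I_1$
or~$I_1'$. For $W=\{0,1\}$, the chain consists of $\one_S$ alone.

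\section{Infinite programs and infinite heads}\label{sec:infinite}

One might expect that, once the set of true atoms is minimal, minimal justifications
exist for free. A generalisation of $P_1$ shows otherwise. In this section only, we
allow heads to be infinite and leave all other definitions unchanged. Given a family
$\mathcal F$ of non-empty subsets of $\At$ and two distinct labels $p,q\notin\At$,
let $P_{\mathcal F}$ consist of the rules
\[
p:\ \bigvee H\leftarrow\quad(H\in\mathcal F),
\qquad\qquad
q:\ A\leftarrow\quad(A\in\At).
\]
A \emph{transversal} of $\mathcal F$ is a set of atoms that meets every member of
$\mathcal F$.

\begin{proposition}\label{prop:transversal}
The only GL-stable model of $P_{\mathcal F}$ is $\At$. If $I$ is a causal stable
model of $P_{\mathcal F}$, then $T_I=\{A\in\At\mid p\cdot A\le I(A)\}$ is a
$\subseteq$-minimal transversal of $\mathcal F$.
\end{proposition}

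First let $\At=\{a_0,a_1,\dots\}$ and let $\mathcal F$ consist of the sets
$\{a_n,a_{n+1},\dots\}$. The transversals are the infinite sets of atoms, and none of
them is minimal. Thus $P_{\mathcal F}$ has a GL-stable model but no causal stable
model, and any proof of Corollary~\ref{cor:main} must use that heads are finite.

Next partition an arbitrary set $\At$ into non-empty blocks, and let $\mathcal F$
consist of the two-element subsets of the blocks. Now $P_{\mathcal F}$ is an ordinary
program. A minimal transversal omits exactly one atom from each block, so every causal
stable model explicitly defines a choice function for the blocks. This explains why a
form of the axiom of choice appears in the proof of Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}

The closest work is~\cite{CF16}, to which the semantics and the statement of
Corollary~\ref{cor:main} are due; see also the survey~\cite{FS19}. The restriction of
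Lemma~\ref{lem:closed} to standard interpretations is their Proposition~1, which is
reproved here. Their proofs are deferred to an extended version, whose proof section
we have not been able to consult. Our comparison therefore concerns the sequence of
results in the body of that paper. We claim no line-by-line comparison, and individual
steps may well coincide. We know of no later proof of the theorem.

The non-disjunctive predecessor is Theorem~6 of~\cite{CFF14}. It is obtained through a
direct consequences operator, whose iteration is analysed by an encoding into annotated
logic programs, and a theorem on replacing labels in least models. The idea of
recovering truth by replacing all labels with~$1$ comes from there (Theorems~4 and~5).
Lemma~\ref{lem:zero} applies it to single values, so no least model is needed.
Evaluating annotations through homomorphisms is also a standard device for provenance
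semirings~\cite{GKT07}.

The chain argument adapts the classical proof that every model of a set of clauses
contains a minimal one, a fact long used in non-monotonic reasoning (see, for
instance,~\cite{BS85}). The point here is that it needs only finite heads and monotone
operations, and so works for causal values as it does for truth values. The link
between choice functions and minimal transversals of pairs, whose complements are the
maximal independent sets of a graph, is also known; see~\cite{Ban20}.

Cabalar and Mu\~niz~\cite{CM23} prove that, over a finite signature, every stable model
of a disjunctive program has an acyclic support graph, which they build one atom at a
time. Such a graph gives one derivation per atom. A causal stable model must instead
account for every rule with a true body, and do so minimally.

\section{Conclusions and open issues}\label{sec:conc}

For programs of finite rules, the correspondence between causal and standard stable
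models follows from a Boolean evaluation of terms and one maximal chain. Negation needs
no separate treatment, because the set of true atoms, and hence the reduct, stays fixed
during the descent.

We have not revisited the other results of~\cite{CF16}, on causal-choice rules and on
the relation to the semantics of~\cite{CFF14}. The proof is also non-constructive, and
it leaves open how much choice is required when each rule has its own label, since the
programs of Section~\ref{sec:infinite} repeat labels.

\appendix
\section{Proofs of results}

We use \emph{Hausdorff's maximal principle}~\cite[Chapter~0]{Kel55}: every chain in a
partially ordered set is contained in a maximal chain.

\begin{proof}[Proof of Lemma~\ref{lem:zero}]
Evaluate terms in the completely distributive lattice $\{0,1\}$, reading each label
$\ell$ as $v(\ell)$ and application as meet. With `$\cdot$' read as `$*$', every law in
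Figure~\ref{fig:axioms} holds in that lattice. Hence the evaluation is well defined on
values, and $v(0)=0$.

Now let $v$ send every label to $1$. We show by induction on the term $t$ that $v(t)=0$
implies $t=0$ in $\V$. No label evaluates to $0$. If a sum evaluates to $0$, so do all
its addends; by induction they equal $0$, and so does the sum. If a product or an
application evaluates to $0$, so does one of its arguments; by induction that argument
equals $0$, and it annihilates the whole term. The last claim follows because the
values listed in it evaluate to $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Let $r\in Q$ have label $\ell$.

(i) If $\body(r)\subseteq\Atoms(I)$, then $I(\body(r))\ne0$ by Lemma~\ref{lem:zero}. So
some $A\in\head(r)$ has $I(A)\ge I(\body(r))\cdot\ell\cdot A$, and the right-hand side
is non-zero by the same lemma. Thus $A\in\Atoms(I)$.

(ii) Either $\body(r)\not\subseteq S$ and the body has value $0$, or some head atom is
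in $S$ and has the top value~$1$. In both cases $\one_S$ satisfies $r$. Finally,
$\Atoms(\one_S)=S$ because $1\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In this proof, ``model'' means $W$-model of $P^S$.

Let $I$ be $W$-stable with $\Atoms(I)=S$. By Lemma~\ref{lem:closed}, $S$ is closed under
$P^S$, and a closed $T\subset S$ would give a model $\one_T$ contradicting (M2). So $S$
is GL-stable.

Conversely, let $S$ be GL-stable. By Lemma~\ref{lem:closed}(ii), $\one_S$ is a model.
Take a maximal $\le$-chain $\mathcal C$ of models containing $\one_S$, and define the
$W$-valued interpretation
\[
I(A)=\prod_{K\in\mathcal C}K(A).
\]
Suppose that $I$ violates a rule $r\in P^S$ with label $\ell$, and put $b=I(\body(r))$.
Then $b\neq0$ and $b\cdot\ell\cdot A\not\le I(A)$ for each $A\in\head(r)$. As $I(A)$ is a
greatest lower bound, for each such $A$ there is $K_A\in\mathcal C$ with
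$b\cdot\ell\cdot A\not\le K_A(A)$. The head is finite and $\mathcal C$ is a non-empty
chain, so some $K\in\mathcal C$ satisfies $K\le K_A$ for all $A\in\head(r)$. From
$I\le K$ we get $K(\body(r))\ge b\ne0$. Since $K$ satisfies $r$, some $A\in\head(r)$ has
\[
b\cdot\ell\cdot A\ \le\ K(\body(r))\cdot\ell\cdot A\ \le\ K(A)\ \le\ K_A(A),
\]
contrary to the choice of $K_A$. Hence $I$ is a model.

A model strictly below $I$ would extend $\mathcal C$, so (M1) holds. By
Lemma~\ref{lem:closed}(i) and the minimality of $S$, no model $K$ has
$\Atoms(K)\subset S$. This is (M2) and, as $I\le\one_S$, it also gives $\Atoms(I)=S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Put $S=\Atoms(J)$. The only standard interpretation whose set of true atoms is $S$
is~$J$, so Theorem~\ref{thm:main} with $W=\{0,1\}$ gives (a)$\Leftrightarrow$(b). Since
$I^{st}=J$ iff $\Atoms(I)=S$, the theorem with $W=\V$ gives (a)$\Leftrightarrow$(c).
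\end{proof}

The remaining proof is not needed for the correspondence.

\begin{proof}[Proof of Proposition~\ref{prop:transversal}]
The program is positive and $\At$ is its only closed set, which gives the first claim.
An interpretation $I$ is a model iff $q\cdot A\le I(A)$ for all $A$ and $T_I$ is a
transversal. Let $I$ be a causal stable model, and suppose that $T_I\setminus\{A\}$ is a
transversal for some $A\in T_I$. Lowering $I(A)$ to $q\cdot A$ then gives a model
$K\le I$. The evaluation of Lemma~\ref{lem:zero} that sends only the label $q$ to $0$
shows that $p\cdot A\not\le q\cdot A$. As $p\cdot A\le I(A)$, we get $K\ne I$,
contradicting (M1).
\end{proof}

\end{document}
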